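\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\dbE{\mathbb E}\def\dbR{\mathbb R}\def\dbS{\mathbb S}\def\dbK{\mathbb K}
\def\cA{\mathcal A}\def\cB{\mathcal B}\def\cC{\mathcal C}\def\cD{\mathcal D}
\def\cE{\mathcal E}\def\cG{\mathcal G}\def\cL{\mathcal L}\def\cT{\mathcal T}
\def\cU{\mathcal U}\def\sS{\mathscr S}
\def\Th{\Theta}\def\La{\Lambda}\def\e{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{\bf Solvability of Stochastic Equilibrium Riccati Equations under Uniform Convexity: Indefinite and Rough Weights}
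\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Closed-loop equilibrium strategies of time-inconsistent stochastic linear-quadratic problems are built from an equilibrium Riccati equation (ERE). Yong \cite{Yong17} and Ma and Wang \cite{MW} solved it globally when the weighting matrices satisfy the standard positivity conditions and are monotone in the initial time. We remove the monotonicity and replace the positivity by uniform convexity of the cost functional, with a constant independent of the initial time. The result holds in every finite dimension, for bounded deterministic coefficients, with both the state and the control in the diffusion. The weights may be indefinite. Their continuity is enough, with no condition on its modulus, and uniformly c\`adl\`ag dependence on the initial time is also allowed. The main step is an a priori estimate that never differentiates the weights. It rests on a maximal inequality for Lyapunov equations whose constant depends only on the state dimension. A truncated Picard iteration then converges on the whole time interval at a factorial rate. We also show that neither the convexity nor the regularity assumption can be dropped.

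\section{Introduction}

Let $W(\cdot)$ be a one-dimensional standard Brownian motion with augmented natural filtration $\{\mathcal F_t\}$, and fix $T>0$. The time-inconsistent stochastic linear-quadratic (SLQ, for short) problem has the state equation
\begin{equation}\label{state}
\left\{\begin{aligned}
&dX(s)=[A(s)X(s)+B(s)u(s)]ds+[C(s)X(s)+D(s)u(s)]dW(s),\quad s\in[t,T],\\
&X(t)=x,
\end{aligned}\right.
\end{equation}
and the cost functional
\begin{equation}\label{cost}
J(t,x;u)=\dbE_t\Big[\int_t^T\big(\ip{Q(t,s)X(s)}{X(s)}+\ip{R(t,s)u(s)}{u(s)}\big)ds+\ip{G(t)X(T)}{X(T)}\Big].
\end{equation}
Here $\dbE_t=\dbE[\,\cdot\,|\mathcal F_t]$, the state takes values in $\dbR^n$, and $u$ belongs to the space $\cU[t,T]$ of square integrable progressively measurable $\dbR^m$-valued processes. All coefficients are deterministic, and $Q,R,G$ are symmetric. Since the weights change with the initial time $t$, a plan made at one time is usually abandoned later. One therefore looks for an equilibrium.

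\begin{definition}\label{def-eq}
A function $\Th\in L^\infty(0,T;\dbR^{m\times n})$ is a \emph{closed-loop equilibrium strategy} if, for every solution $\bar X$ of \eqref{state} on $[0,T]$ under the feedback $\Th$, every $t\in[0,T)$ and every $u\in\cU[t,T]$,
$$
\liminf_{\e\to0^+}\frac{J(t,\bar X(t);u^\e)-J(t,\bar X(t);\Th\bar X)}{\e}\ge0\quad\text{a.s.}
$$
Here $u^\e$ equals $u$ on $[t,t+\e]$ and follows the feedback $\Th$ afterwards.
\end{definition}

Such a strategy is obtained from the equilibrium Riccati equation (ERE, for short)
\begin{equation}\label{ERE}
\left\{\begin{aligned}
&\partial_sP(t,s)+P(t,s)A_\Th(s)+A_\Th(s)^\top P(t,s)+C_\Th(s)^\top P(t,s)C_\Th(s)\\
&\qquad+Q(t,s)+\Th(s)^\top R(t,s)\Th(s)=0,\qquad 0\le t\le s\le T,\\
&P(t,T)=G(t),
\end{aligned}\right.
\end{equation}
where $A_\Th=A+B\Th$, $C_\Th=C+D\Th$, and
\begin{equation}\label{Theta}
\Th(s)=-[R(s,s)+D(s)^\top P(s,s)D(s)]^{-1}[B(s)^\top P(s,s)+D(s)^\top P(s,s)C(s)].
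\end{equation}
Yong \cite{Yong17} solved this equation by means of multi-person differential games, and Ma and Wang \cite{MW} gave a direct proof. The result, in the form of \cite[Proposition 5.1]{MW}, is global well-posedness for bounded coefficients and continuous weights such that
\begin{gather}
Q(t,s)\ge0,\qquad R(t,s)\ge\delta I,\qquad G(t)\ge0\qquad\text{for some }\delta>0,\label{positive}\\
Q(t,s)\le Q(r,s),\qquad R(t,s)\le R(r,s),\qquad G(t)\le G(r),\qquad t\le r\le s.\label{monotone}
\end{gather}

Much less is needed in the time-consistent case. Sun, Li, and Yong \cite{SLY} showed that the classical Riccati equation has a solution with $R+D^\top PD$ uniformly positive definite exactly when the cost is uniformly convex in the control. This raises a question: \emph{is uniform convexity enough for the ERE as well, with no sign, monotonicity or smoothness conditions on the continuous weights?}

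We prove that it is (Theorem \ref{main}). For bounded coefficients and continuous weights, the ERE has a unique solution on every finite horizon, and \eqref{Theta} is an equilibrium strategy, provided that for some $\delta>0$,
\begin{equation}\label{convex}
\dbE J(t,0;u)\ge\delta\,\dbE\int_t^T|u(s)|^2ds,\qquad t\in[0,T),\ u\in\cU[t,T].
\end{equation}
Thus \eqref{monotone} can be deleted from the theorem of \cite{MW}, and \eqref{positive} can be weakened to \eqref{convex}, which allows $R$ to be negative definite. The proof also covers bounded weights that are measurable in $s$ and c\`adl\`ag in $t$, uniformly in $s$.

The difficulty is the a priori estimate. In \cite{MW} one differentiates $P(t,t)$ and uses \eqref{monotone} to discard the derivative in the first variable. For a general continuous weight this derivative does not exist, and the increments along a fine partition can have an arbitrarily large sum. One may instead freeze $t$ on a short interval. The resulting error in the feedback is small relative to $P$, but it enters the equation quadratically, so Gr\"onwall's inequality does not control it. We proceed as follows.

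\medskip
(i) The differences $P(t,\cdot)-P(t',\cdot)$ all solve Lyapunov equations with the same coefficients. A stopping time argument (Lemma \ref{sparse}) dominates this whole family by finitely many solutions whose forcing terms have bounded overlap.

\medskip
(ii) Together with a Hardy-type inequality (Lemma \ref{hardy}), this controls the feedback error along perturbed trajectories (Proposition \ref{maximal}). The constant depends only on $n$, and in particular not on the size of $\Th$.

\medskip
(iii) The error can then be absorbed on any interval where the weights oscillate by less than a fixed amount (Lemma \ref{absorb}). There, a small correction of $P(t,\cdot)$ is a subsolution of a classical Riccati equation. This gives the a priori estimate (Proposition \ref{apriori}).

\medskip
(iv) As in \cite{MW}, existence follows from the estimate and a Picard iteration. Ours runs on all of $[0,T]$ and needs no mollification.

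\medskip
Section \ref{sec-lit} reviews related work, and Section \ref{sec-pre} contains the assumptions and auxiliary lemmas. The a priori estimate is proved in Section \ref{sec-est} and the main theorem in Section \ref{sec-main}. Section \ref{sec-sharp} shows that the assumptions cannot be dropped. Two technical proofs are placed in the Appendix.

\subsection{Literature review}\label{sec-lit}

The equilibrium approach goes back to Strotz \cite{Strotz}. For SLQ problems, open-loop equilibria were studied by Hu, Jin, and Zhou \cite{HJZ}, and closed-loop ones by Yong \cite{Yong17}, whose setting also includes mean-field terms. Dou and L\"u \cite{DL} treated stochastic evolution equations, and Cai et al.\ \cite{Cai} the deterministic equation. L\"u, Ma, and Wang \cite{LMW25} extended the method of \cite{MW} to forward-backward systems, still under conditions of the form \eqref{positive}--\eqref{monotone}. Weights that violate \eqref{positive} were considered by L\"u and Ma \cite{LM1,LM2}; the well-posedness result of \cite{LM2} is for a scalar equation with nondegenerate $D$. We do not treat mean-field, forward-backward or infinite-dimensional systems, or singular problems in which \eqref{convex} fails.

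Recently, L\"u, Ma, and Wang \cite{LMW26} proved global well-posedness of equilibrium HJB equations with smooth bounded data, a compact control set and uniformly elliptic diffusion. These hypotheses exclude \eqref{state}--\eqref{cost}. Their proof exploits the fact that all evaluation times share one closed-loop system, and it also gives a factorial rate. The same fact is our starting point in (i).

Several other ideas are borrowed. Freezing the initial time along a partition comes from \cite{Yong17}. Making an indefinite cost positive by subtracting a quadratic form is the method of equivalent cost functionals of Yu \cite{Yu}. Step (i) is inspired by the convex body domination of Nazarov et al.\ \cite{NPTV}. Lemma \ref{hardy} is a time-varying stochastic version of the classical bound of a gain by Hankel singular values; see Glover \cite{Glover}, and Benner, Damm, and Rodriguez Cruz \cite{BDR} for time-invariant stochastic systems. The auxiliary Riccati equation in Lemma \ref{absorb} is that of the stochastic bounded real lemma of Hinrichsen and Pritchard \cite{HP}.

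\section{Preliminary}\label{sec-pre}

We write $\dbS^n$ for the symmetric $n\times n$ matrices, $\dbS^n_+$ for the positive semi-definite ones, and $|\cdot|$ for the Euclidean and operator norms. The notation $\pm M\le F$ means $-F\le M\le F$. Put $\Delta^*[a,b]=\{(t,s):a\le t\le s\le b\}$. Relations involving measurable coefficients or time derivatives hold for almost every time and for all vectors $x,u,v$ occurring in them. Our assumptions are the following.

\medskip\noindent\textbf{(A1)} The functions $A,B,C,D,G$ on $[0,T]$ and $Q,R$ on $\Delta^*[0,T]$ are bounded and Borel measurable.

\medskip\noindent\textbf{(A2)} For every $\e>0$ there is a partition $0=t_0<\dots<t_L=T$, called an \emph{$\e$-partition}, such that for $t_k\le t<t_{k+1}$ and $t\le s\le T$,
$$
\max\big\{|Q(t,s)-Q(t_k,s)|,\ |R(t,s)-R(t_k,s)|,\ |G(t)-G(t_k)|\big\}\le\e.
$$

\noindent\textbf{(A3)} Inequality \eqref{convex} holds for some $\delta>0$.

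\begin{remark}\label{rem-ass}
Continuous weights satisfy (A2), and \eqref{positive} implies (A3). For an indefinite example take $m=n$, $A=C=0$ and $B=D=I$. If $X(t)=0$, It\^o's formula gives
$$
\dbE|X(T)|^2=\dbE\int_t^Te^{2(s-T)}\big(2|X+\tfrac12u|^2+\tfrac12|u|^2\big)ds\ge\tfrac12e^{-2T}\,\dbE\int_t^T|u|^2ds.
$$
So (A3) holds whenever $Q\ge0$, $G\ge I$ and $R\ge-\frac14e^{-2T}I$.
\end{remark}

We first fix notation for a general linear system
\begin{equation}\label{system}
dX=(\cA X+\cB v)dr+(\cC X+\cD v)dW
\end{equation}
with state in $\dbR^n$, input in $\dbR^m$, and bounded measurable coefficients on an interval $[a,b]$. For a Lipschitz function $Z:[a,b]\to\dbS^n$, set
\begin{gather*}
\cL Z=\dot Z+Z\cA+\cA^\top Z+\cC^\top Z\cC,\qquad \La[Z]=\cB^\top Z+\cD^\top Z\cC,\\
\cG[Z](x,v)=\ip{(\cL Z)x}{x}+2\ip{\La[Z]x}{v}+\ip{Z\cD v}{\cD v}.
\end{gather*}
The expression $\La[Z]$ also makes sense for measurable $Z$. If $X$ solves \eqref{system} with $X(s)=x$, then It\^o's formula reads
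\begin{equation}\label{ito}
\dbE\ip{Z(b)X(b)}{X(b)}-\ip{Z(s)x}{x}=\dbE\int_s^b\cG[Z](X,v)\,dr.
\end{equation}
Let $\Psi(s,\cdot)$ be the fundamental matrix of \eqref{system} with $v=0$ and $\Psi(s,s)=I$. Put
$$
\cT_{s,r}M=\dbE[\Psi(s,r)^\top M\Psi(s,r)],\qquad M\in\dbS^n,\quad s\le r.
$$
These are the evolution operators of the linear ODE $\cL Z=0$, and the next lemma is standard (see \cite[Chapter 6]{YZ}).

\begin{lemma}\label{lyap}
The operators $\cT_{s,r}$ are invertible, order preserving and continuous in $(s,r)$, and $\cT_{s,r}\cT_{r,r'}=\cT_{s,r'}$. Every Lipschitz $Z$ satisfies
$$
Z(s)=\cT_{s,b}Z(b)-\int_s^b\cT_{s,r}(\cL Z)(r)\,dr.
$$
In particular, if $\cL Z\le0$ and $Z(b)\ge0$ (respectively $Z(b)>0$), then $Z\ge0$ (respectively $Z>0$).
\end{lemma}

For $\Th\in L^\infty(0,T;\dbR^{m\times n})$, let $P^\Th$ be the solution of the \emph{linear} equation \eqref{ERE}, without imposing \eqref{Theta}. When a feedback $\Th$ is given, we use the notation above with $(\cA,\cB,\cC,\cD)=(A_\Th,B,C_\Th,D)$. Then
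\begin{equation}\label{rep}
P^\Th(t,s)=\cT_{s,T}G(t)+\int_s^T\cT_{s,r}\big[Q(t,r)+\Th(r)^\top R(t,r)\Th(r)\big]dr.
\end{equation}
Thus $P^\Th$ is bounded, Borel measurable and Lipschitz in $s$. It is jointly continuous if the weights are. By a \emph{solution of the ERE} we mean a function $P=P^\Th$ with $\Th\in L^\infty$ such that, for almost every $s$, the inverse in \eqref{Theta} exists and \eqref{Theta} holds. Under \eqref{positive}, this class contains all solutions in $C(\Delta^*[0,T];\dbS^n_+)$, the class used in \cite{MW}.

For $P=P^\Th$, define
$$
H(t,s)=\La[P(t,\cdot)](s)+R(t,s)\Th(s),\qquad N(t,s)=R(t,s)+D(s)^\top P(t,s)D(s).
$$
Writing $u=\Th x+v$, we obtain from \eqref{ERE} the identity
\begin{equation}\label{identity}
\cG[P(t,\cdot)](x,v)+\ip{Q(t,\cdot)x}{x}+\ip{R(t,\cdot)u}{u}=2\ip{H(t,\cdot)x}{v}+\ip{N(t,\cdot)v}{v}.
\end{equation}
If $t\le t'$ lie in the same cell $[t_k,t_{k+1})$ of an $\e$-partition, then \eqref{rep} gives
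\begin{equation}\label{close}
|H(t,s)-H(t',s)|+|N(t,s)-N(t',s)|\le c(\Th)\e,\qquad s\ge t',
\end{equation}
where we use a bounded version of $\Th$, and $c(\Th)$ is independent of $\e,t,t',s$.

\begin{lemma}\label{regular}
Let {\rm(A1)--(A3)} hold and $\Th\in L^\infty$. For every $t$, we have $N(t,s)\ge\delta I$ for almost every $s\in[t,T]$. Moreover, $N(s,s)\ge\delta I$ for almost every $s$.
\end{lemma}

\begin{proof}
Let $s\in(t,T)$ be a Lebesgue point of $N(t,\cdot)$ and let $v_0\in\dbR^m$. Start from $X(t)=0$ and use the control $u=\Th X+v_0\chi_{[s,s+\e]}$. Then $\dbE|X(r)|^2=O(\e)$ on $[s,s+\e]$. By \eqref{ito}, \eqref{identity} and (A3),
$$
\int_s^{s+\e}\ip{N(t,r)v_0}{v_0}dr+O(\e^{3/2})=\dbE J(t,0;u)\ge\delta\e|v_0|^2+O(\e^{3/2}).
$$
Dividing by $\e$ and letting $\e\to0$ proves the first assertion. Now fix a $(1/j)$-partition for each $j\ge1$ and apply the first assertion to the countably many partition points. By \eqref{close}, for almost every $s$ we have $N(s,s)\ge(\delta-c(\Th)/j)I$ for all $j$.
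\end{proof}

Hence, for every $\Th\in L^\infty$, the function
$$
\Gamma[\Th](s)=-N(s,s)^{-1}\big[B(s)^\top P^\Th(s,s)+D(s)^\top P^\Th(s,s)C(s)\big]
$$
belongs to $L^\infty$. Relation \eqref{Theta} says that $\Th(s)=\Gamma[\Th](s)$, or equivalently $H(s,s)=0$.

We need the following result for the time-consistent problem.

\begin{lemma}[Sun, Li, and Yong {\cite[Section 4]{SLY}}]\label{SLY}
Consider \eqref{state} on $[a,T]$, with bounded coefficients and with bounded measurable weights $\widehat Q(s),\widehat R(s),\widehat G$ that do not depend on the initial time. Let $\widehat J$ be the expected cost. The following are equivalent.
\begin{itemize}
\item[\rm(i)] There is $\lambda>0$ with $\widehat J(a,0;u)\ge\lambda\,\dbE\int_a^T|u|^2ds$ for all $u\in\cU[a,T]$.
\item[\rm(ii)] There is a Lipschitz $\Pi:[a,T]\to\dbS^n$ such that $\Pi(T)=\widehat G$, the matrix $\widehat R+D^\top\Pi D$ is uniformly positive definite, and
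$$
\dot\Pi+\Pi A+A^\top\Pi+C^\top\Pi C+\widehat Q=(\Pi B+C^\top\Pi D)(\widehat R+D^\top\Pi D)^{-1}(B^\top\Pi+D^\top\Pi C).
$$
\end{itemize}
In this case $\ip{\Pi(s)x}{x}=\min_u\widehat J(s,x;u)$.
\end{lemma}

The last two lemmas are proved in the Appendix.

\begin{lemma}\label{sparse}
Let $\nu_s$, $s\in[a,b]$, be norms on a real vector space of dimension $d$, with $\nu_s(\xi)$ continuous in $(s,\xi)$. Suppose that $\nu_S:=\nu_\alpha-\nu_\beta$ is a seminorm for every interval $S=[\alpha,\beta]\subset[a,b]$. Then there is a finite family $\sS$ of closed subintervals of $[a,b]$ such that $\sum_{S\in\sS}\chi_S\le d$ almost everywhere and, for all $s$ and $\xi$,
\begin{equation}\label{sparse-eq}
\nu_s(\xi)\le8^d\max\big(\{\nu_b(\xi)\}\cup\{\nu_S(\xi):S\in\sS,\ S\subset[s,b]\}\big).
\end{equation}
\end{lemma}

\begin{lemma}\label{hardy}
For the system \eqref{system}, let $V,Y$ be Lipschitz and positive definite on $[a,b]$, let $h\in L^\infty(a,b;\dbR^{m\times n})$, and let $\sigma>0$. Suppose that
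$$
\cG[V](x,v)\le|v|^2,\qquad\cL Y+h^\top h\le0,\qquad Y\le\sigma^2V.
$$
Then there is a Lipschitz $Z$ with $0\le Z\le2n\sigma^2V$ and $\cG[Z](x,v)+|hx|^2\le6n^2\sigma^2|v|^2$.
\end{lemma}

\section{A priori estimates}\label{sec-est}

The following constants depend only on $n$:
\begin{equation}\label{dim-const}
d=\frac{n(n+1)}2,\qquad\sigma^2=1+4d^4\,64^d,\qquad\kappa=6n^2\sigma^2,\qquad\theta=\frac1{20\sqrt{\kappa+1}}.
\end{equation}
We first prove two results for the general system \eqref{system}. Their constants do not involve its coefficients.

\begin{definition}
Let $F\in L^\infty(a,b;\dbS^n_+)$ and $M\in\dbS^n_+$. A bounded measurable function $E:[a,b)\to\dbS^n$ is \emph{dominated by $(F,M)$} if, for each $s\in[a,b)$, there is a Lipschitz $E^s:[s,b]\to\dbS^n$ with
$$
E^s(s)=E(s),\qquad\pm\cL E^s\le F,\qquad\pm E^s(b)\le M.
$$
\end{definition}

No relation is required between the functions $E^s$ for different $s$. This is why we need no modulus of continuity for the weights.

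\begin{proposition}\label{maximal}
Let $V$ be Lipschitz and positive definite, let $F\in L^\infty(a,b;\dbS^n_+)$, and suppose that
\begin{equation}\label{storage}
\cG[V](x,v)+\ip{Fx}{x}\le|v|^2.
\end{equation}
If $E$ is dominated by $(F,V(b))$, then there is a Lipschitz $Z$ such that
$$
0\le Z\le\kappa V,\qquad\cG[Z](x,v)+|\La[E]x|^2\le\kappa|v|^2.
$$
\end{proposition}

\begin{proof}
\textbf{Step 1.} We replace $E$ by finitely many solutions of Lyapunov equations. For a closed interval $S\subset[a,b]$, define the bounded, centrally symmetric subsets of $\dbS^n$
$$
\dbK_S=\Big\{\int_S\cT_{a,r}M(r)dr:\ M\text{ measurable},\ \pm M\le F\Big\},\qquad
\dbK_*=\{\cT_{a,b}M:\pm M\le V(b)\}.
$$
Let $\nu_S(\xi)=\sup_{k\in\dbK_S}\tr(\xi k)$ for $\xi\in\dbS^n$, and define $\nu_*$ likewise. Then $\nu_*$ is a norm, because $\dbK_*$ has nonempty interior. Each $\nu_S$ is a seminorm, $\nu_S$ is additive over adjacent intervals, and $\nu_S(\xi)=O(|S||\xi|)$. Therefore Lemma \ref{sparse} applies to $\nu_s=\nu_*+\nu_{[s,b]}$ and provides a family $\sS$.

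Every nonempty bounded set $\dbK\subset\dbS^n$ contains $d$ elements, repetitions allowed, of which each element of $\dbK$ is a linear combination with coefficients in $[-2,2]$. To see this, choose from $\dbK$ a basis of its span whose determinant has at least half the supremal absolute value, and use Cramer's rule. Make such a choice in $\dbK_*$ and in each $\dbK_S$, $S\in\sS$. To each chosen element $k_j$ attach a Lipschitz function $E_j$ on $[a,b]$ as follows:
\begin{align}
&k_j=\int_S\cT_{a,r}M_j(r)dr\in\dbK_S:&&\cL E_j=-\chi_SM_j,\quad E_j(b)=0;\label{type1}\\
&k_j=\cT_{a,b}M_j\in\dbK_*:&&\cL E_j=0,\quad E_j(b)=M_j.\label{type2}
\end{align}
By Lemma \ref{lyap}, $\cT_{a,s}E_j(s)=k_j$ holds in case \eqref{type1} whenever $S\subset[s,b]$, and always in case \eqref{type2}. The same lemma, applied to $E^s$, gives $\cT_{a,s}E(s)\in\dbK_*+\dbK_{[s,b]}$. Hence \eqref{sparse-eq} yields
$$
|\tr(\xi\,\cT_{a,s}E(s))|\le\nu_s(\xi)\le2d\,8^d\max_j|\tr(\xi\,\cT_{a,s}E_j(s))|,\qquad\xi\in\dbS^n.
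$$
Since $\cT_{a,s}$ is invertible, every linear functional on $\dbS^n$ has the form $M\mapsto\tr(\xi\,\cT_{a,s}M)$. Take the functionals $M\mapsto\ip{(\cB(s)^\top M+\cD(s)^\top M\cC(s))x}{e}$ with $|e|=1$. We obtain
\begin{equation}\label{square}
|\La[E]x|^2\le4d^2\,64^d\sum_j|\La[E_j]x|^2.
\end{equation}

\textbf{Step 2.} We estimate the right-hand side along free trajectories. Fix $s\in[a,b)$. Let $\bar X$ solve \eqref{system} with $\bar X(s)=x$ and zero input. Let $X$ solve it with $X(s)=0$ and an arbitrary input $v\in\cU[s,b]$. By \eqref{ito} and \eqref{storage},
\begin{align}
\dbE\Big[\ip{V(b)\bar X(b)}{\bar X(b)}+\int_s^b\ip{F\bar X}{\bar X}dr\Big]&\le\ip{V(s)x}{x},\label{free}\\
\dbE\Big[\ip{V(b)X(b)}{X(b)}+\int_s^b\ip{FX}{X}dr\Big]&\le\dbE\int_s^b|v|^2dr.\label{forced}
\end{align}
Polarizing \eqref{ito} gives
$$
\dbE\int_s^b\ip{\La[E_j]\bar X}{v}dr=\dbE\ip{E_j(b)\bar X(b)}{X(b)}-\dbE\int_s^b\ip{(\cL E_j)\bar X}{X}dr.
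$$
Recall that $\pm M\le F$ implies $|\ip{Mx}{y}|^2\le\ip{Fx}{x}\ip{Fy}{y}$. Choose $v=\La[E_j]\bar X$, and use the Cauchy--Schwarz inequality and \eqref{forced}. This gives
$$
\dbE\int_s^b|\La[E_j]\bar X|^2dr\le
\begin{cases}
\dbE\int_s^b\chi_S\ip{F\bar X}{\bar X}dr&\text{in case \eqref{type1}},\\[2pt]
\dbE\ip{V(b)\bar X(b)}{\bar X(b)}&\text{in case \eqref{type2}}.
\end{cases}
$$
Each set contributes $d$ indices, and $\sum_{S\in\sS}\chi_S\le d$. By \eqref{free}, the sum over $j$ is thus at most $d^2\ip{V(s)x}{x}$. With \eqref{square}, we arrive at
\begin{equation}\label{hankel}
\dbE\int_s^b|\La[E]\bar X|^2dr\le(\sigma^2-1)\ip{V(s)x}{x}.
\end{equation}

\textbf{Step 3.} Put $h=\La[E]$, and let $Y_0$ solve $\cL Y_0=-h^\top h$, $Y_0(b)=0$. By \eqref{ito} and \eqref{hankel}, $0\le Y_0\le(\sigma^2-1)V$. Also, \eqref{storage} implies $\cL V\le0$. So $Y=Y_0+V$ satisfies the hypotheses of Lemma \ref{hardy}, which provides the required $Z$.
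\end{proof}

In our application, \eqref{storage} is known only up to the very error that we want to estimate. The next lemma resolves this by a continuation argument.

\begin{lemma}\label{absorb}
Let $Y$ be Lipschitz and positive definite with $\cD^\top Y\cD\le I$. Let $F\in L^\infty(a,b;\dbS^n_+)$ and $h\in L^\infty(a,b;\dbR^{m\times n})$, and let $E$ be dominated by $(F,Y(b))$. Suppose that
\begin{gather}
\cG[Y](x,v)+\tfrac12\ip{Fx}{x}\le|hx|^2+3|v|^2,\label{abs1}\\
|hx|^2\le2\theta^2\big(|\La[E]x|^2+\ip{Fx}{x}\big).\label{abs2}
\end{gather}
Then there is a Lipschitz $Z$ on $[a,b]$ with $Z(b)=0$, $0\le Z\le Y/6$, and
\begin{equation}\label{abs3}
\cG[Z](x,v)+2|hx|^2\le\tfrac12|v|^2.
\end{equation}
\end{lemma}

\begin{proof}
Consider the Riccati equation
$$
\cL Z+2h^\top h+\La[Z]^\top\big(\tfrac12I-\cD^\top Z\cD\big)^{-1}\La[Z]=0,\qquad Z(b)=0.
$$
In the region $\pm Z\le Y(s)/3$ we have $\frac12I-\cD^\top Z\cD\ge\frac16I$. There the vector field is measurable in $s$, bounded, and uniformly Lipschitz in $Z$. So the solution can be continued backward until it reaches either time $a$ or the boundary of the region. Let $[c,b]$ be an interval on which it exists and stays in the region. It suffices to show that $0\le Z\le Y/6$ on $[c,b]$, for then the boundary is never reached.

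Since $\cL Z\le0$, we have $Z\ge0$. Completing the square shows that \eqref{abs3} holds on $[c,b]$, with equality when
$$
v=\Phi x,\qquad\Phi:=\big(\tfrac12I-\cD^\top Z\cD\big)^{-1}\La[Z].
$$
Put $V=(2Y+Z)/7$. Then $Y/7\le V\le Y/3$, and \eqref{abs1} and \eqref{abs3} give
$$
\cG[V](x,v)+\tfrac17\ip{Fx}{x}\le|v|^2.
$$
The function $E/7$ is dominated by $(F/7,V(b))$. Proposition \ref{maximal} on $[c,b]$ provides $Z_1$ with
$$
0\le Z_1\le\kappa V,\qquad\cG[Z_1](x,v)+\tfrac1{49}|\La[E]x|^2\le\kappa|v|^2.
$$
Set $\bar Z=196\theta^2(Z_1+V)$. Since $196\theta^2(\kappa+1)\le\frac12$, the last two displays and \eqref{abs2} imply
$$
0\le\bar Z\le\tfrac12V\le\tfrac16Y,\qquad\cG[\bar Z](x,v)+2|hx|^2\le\tfrac12|v|^2.
$$
Consequently $\cG[\bar Z-Z](x,\Phi x)\le0$. This is the Lyapunov inequality for the bounded coefficients $(\cA+\cB\Phi,\cC+\cD\Phi)$. As $(\bar Z-Z)(b)\ge0$, Lemma \ref{lyap} gives $Z\le\bar Z\le Y/6$.
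\end{proof}

We now return to the ERE. Fix $c_0\ge1$, depending only on $T$ and the bounds of $A,B,C,D$, such that every solution of \eqref{state} starting from $(s,x)\in[0,T]\times\dbR^n$ satisfies
\begin{equation}\label{c0}
\sup_{r\in[s,T]}\dbE|X(r)|^2+\dbE\int_s^T(|X|^2+|u|^2)dr\le c_0\Big(|x|^2+\dbE\int_s^T|u|^2dr\Big).
\end{equation}
Define
\begin{gather*}
\eta=\frac\delta{2c_0},\qquad\mu=\eta+\max\{\sup|Q|,\sup|R|,\sup|G|\},\\
c_1=c_0\Big(\mu+\frac{\mu^2}\eta\Big),\qquad c_2=1+\frac{2(c_0\mu+c_1)}\eta.
\end{gather*}
Finally, fix a $\theta\eta$-partition $0=t_0<\dots<t_L=T$ and put
\begin{equation}\label{cstar}
c^*=2\mu c_2^L.
\end{equation}

\begin{proposition}\label{apriori}
Let {\rm(A1)--(A3)} hold and $\tau\in[0,T]$. Suppose that $\Th\in L^\infty(0,T;\dbR^{m\times n})$ satisfies $\Th=\Gamma[\Th]$ almost everywhere on $[\tau,T]$. Then
$$
|P^\Th(t,s)|\le c^*,\qquad s\in[\tau,T],\quad t\in[0,s].
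$$
\end{proposition}

\begin{proof}
Write $P=P^\Th$, and let $\cE$ solve $\cL\cE=-(I+\Th^\top\Th)$, $\cE(T)=I$. By Lemma \ref{lyap},
\begin{equation}\label{PE}
\cE>0,\qquad\pm P(t,s)\le\mu\cE(s),\qquad(t,s)\in\Delta^*[0,T].
\end{equation}
Fix $k$ with $t_{k+1}>\tau$, and put $a=\max\{t_k,\tau\}$ and $b=t_{k+1}$. We shall prove that
\begin{equation}\label{one-cell}
1+|\cE(s)|\le c_2(1+|\cE(b)|),\qquad s\in[a,b].
\end{equation}
Iterating \eqref{one-cell} backward from $T$ gives $|\cE|\le2c_2^L$ on $[\tau,T]$, and \eqref{PE} then gives the result. Below, $H$ and $N$ stand for $H(t_k,\cdot)$ and $N(t_k,\cdot)$.

\medskip
\textbf{Step 1.} We make the cost at $t_k$ positive. Let $\widehat J$ be the time-consistent cost on $[t_k,T]$ with weights $Q(t_k,\cdot)-\eta I$, $R(t_k,\cdot)-\eta I$ and $G(t_k)-\eta I$. For a state-control pair starting at $s\ge t_k$, write
$$
\|(X,u)\|^2=\dbE\Big[|X(T)|^2+\int_s^T(|X|^2+|u|^2)dr\Big].
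$$
If $X(s)=0$, extend $u$ by zero to $[t_k,s)$. Then (A3) and \eqref{c0} give
$$
\widehat J(s,0;u)\ge(\delta/c_0-\eta)\|(X,u)\|^2=\eta\|(X,u)\|^2.
$$
Thus Lemma \ref{SLY} provides a solution $\Pi$ on $[t_k,T]$.

To bound $\Pi$, split a pair starting from $(s,x)$ into a pair with zero control and a pair with zero initial state. Call their norms $\alpha$ and $\beta$, so that $\alpha^2\le c_0|x|^2$. Then
$$
\widehat J(s,x;u)\ge\eta\beta^2-2\mu\alpha\beta-\mu\alpha^2\ge-c_1|x|^2,\qquad\widehat J(s,x;0)\le\mu c_0|x|^2.
$$
Hence $|\Pi|\le c_1$. Completing the square in the equation for $\Pi$ shows that the quadratic form
\begin{align*}
\ell(x,u):={}&\ip{\dot\Pi x}{x}+2\ip{\Pi x}{Ax+Bu}+\ip{\Pi(Cx+Du)}{Cx+Du}\\
&+\ip{Q(t_k,\cdot)x}{x}+\ip{R(t_k,\cdot)u}{u}
\end{align*}
satisfies $\ell(x,u)\ge\eta(|x|^2+|u|^2)$.

Put $Y=P(t_k,\cdot)-\Pi$ and $F=-\cL Y$ on $[t_k,T]$. Then $Y(T)=\eta I$, and \eqref{identity} becomes
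\begin{equation}\label{GY}
\cG[Y](x,v)=2\ip{Hx}{v}+\ip{Nv}{v}-\ell(x,\Th x+v).
\end{equation}
Taking $v=0$ gives $\ip{Fx}{x}=\ell(x,\Th x)$. Therefore, using Lemma \ref{lyap},
\begin{equation}\label{FY}
F\ge\eta(I+\Th^\top\Th),\qquad Y\ge\eta\cE>0.
\end{equation}
Taking $x=0$ gives $\ip{YDv}{Dv}+\ell(0,v)=\ip{Nv}{v}$. Therefore
\begin{equation}\label{DN}
N\ge\eta I,\qquad D^\top YD\le N,\qquad\ell(0,v)\le\ip{Nv}{v}.
\end{equation}
Since $\ell$ is nonnegative, $\ip{Fx}{x}\le2\ell(x,\Th x+v)+2\ell(0,v)$. Inserting this into \eqref{GY}, we get
\begin{equation}\label{GY2}
\cG[Y](x,v)+\tfrac12\ip{Fx}{x}\le2\ip{Hx}{v}+2\ip{Nv}{v}\le|N^{-1/2}Hx|^2+3\ip{Nv}{v}.
\end{equation}

\textbf{Step 2.} We use the equilibrium relation. For $s\in[a,b)$, define
$$
E^s(r)=\theta^{-1}[P(s,r)-P(t_k,r)],\quad r\in[s,T],\qquad E(s)=E^s(s).
$$
The weights at $s$ and at $t_k$ differ by at most $\theta\eta$. By \eqref{ERE} and \eqref{FY},
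$$
\pm\cL E^s\le\eta(I+\Th^\top\Th)\le F,\qquad\pm E^s(T)\le\eta I=Y(T).
$$
Lemma \ref{lyap}, applied to $Y\pm E^s$ on $[s,T]$, gives $\pm E^s(b)\le Y(b)$. Thus $E$ is dominated by $(F,Y(b))$. Since $H(s,s)=0$ for almost every $s\in[a,b)$,
$$
H(t_k,s)=-\theta\La[E](s)-[R(s,s)-R(t_k,s)]\Th(s).
$$
Together with \eqref{FY} and \eqref{DN}, this yields
\begin{equation}\label{Hsmall}
|N^{-1/2}Hx|^2\le2\theta^2\big(|N^{-1/2}\La[E]x|^2+\eta|\Th x|^2\big)\le2\theta^2\big(|N^{-1/2}\La[E]x|^2+\ip{Fx}{x}\big).
\end{equation}

Replacing $(B,D)$ by $(BN^{-1/2},DN^{-1/2})$ in \eqref{system}, while keeping $A_\Th$ and $C_\Th$, leaves $\cL$ unchanged. It turns $\La$ into $N^{-1/2}\La$ and $\cG[\,\cdot\,](x,v)$ into $\cG[\,\cdot\,](x,N^{-1/2}v)$. For this system, \eqref{DN}--\eqref{Hsmall} give the hypotheses of Lemma \ref{absorb} with $h=N^{-1/2}H$. In the original notation, we obtain $Z$ on $[a,b]$ with $Z(b)=0$, $0\le Z\le Y/6$, and
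\begin{equation}\label{Zfinal}
\cG[Z](x,v)+2|N^{-1/2}Hx|^2\le\tfrac12\ip{Nv}{v}.
\end{equation}

\textbf{Step 3.} We compare with the zero control. Let $U=P(t_k,\cdot)-Z$ and $u=\Th x+v$. By \eqref{identity} and \eqref{Zfinal},
$$
\cG[U](x,v)+\ip{Q(t_k,\cdot)x}{x}+\ip{R(t_k,\cdot)u}{u}\ge\tfrac12\big|N^{1/2}v+2N^{-1/2}Hx\big|^2\ge0.
$$
For $s\in[a,b]$, let $X$ solve \eqref{state} from $(s,x)$ with $u=0$, that is, with $v=-\Th X$. Then \eqref{ito}, \eqref{c0} and \eqref{PE} give
$$
\ip{U(s)x}{x}\le\dbE\Big[\ip{P(t_k,b)X(b)}{X(b)}+\int_s^b\ip{Q(t_k,r)X}{X}dr\Big]\le c_0\mu(1+|\cE(b)|)|x|^2.
$$
On the other hand, $\frac\eta2\cE\le\frac12Y\le Y-Z=U-\Pi\le U+c_1I$. These two estimates prove \eqref{one-cell}.
\end{proof}

\section{Well-posedness of ERE \eqref{ERE}}\label{sec-main}

\subsection{A truncated Picard iteration}

For $\rho>0$, let $\pi_\rho(M)=\rho M/\max\{\rho,|M|\}$ be the radial retraction of $\dbR^{m\times n}$ onto the ball of radius $\rho$. It is $2$-Lipschitz. Put $\Gamma_\rho[\Th]=\pi_\rho(\Gamma[\Th])$ and $\mathbb B_\rho=\{\Th\in L^\infty:\|\Th\|_\infty\le\rho\}$.

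\begin{lemma}\label{picard}
Let {\rm(A1)--(A3)} hold and $\rho>0$. There is $c_\rho>0$ such that $|\partial_sP^\Th(t,s)|\le c_\rho$ and
\begin{equation}\label{volterra}
\sup_{t\le s}|P^\Th(t,s)-P^{\Th'}(t,s)|\le c_\rho\int_s^T|\Th-\Th'|dr,\qquad
|\Gamma[\Th](s)-\Gamma[\Th'](s)|\le c_\rho\int_s^T|\Th-\Th'|dr
\end{equation}
for all $\Th,\Th'\in\mathbb B_\rho$. The map $\Gamma_\rho$ has a unique fixed point $\Th^*\in\mathbb B_\rho$. For every $\Th_0\in\mathbb B_\rho$, the iterates $\Th_{j+1}=\Gamma_\rho[\Th_j]$ satisfy
\begin{equation}\label{rate}
\|\Th_j-\Th^*\|_\infty\le2\rho\,\frac{(2c_\rho T)^j}{j!},\qquad j\ge0.
\end{equation}
\end{lemma}

\begin{proof}
For $\Th\in\mathbb B_\rho$, the coefficients and data of the linear equation \eqref{ERE} are bounded uniformly in $t$ and $\Th$. Gr\"onwall's inequality bounds $P^\Th$, and hence $\partial_sP^\Th$, uniformly. The difference $P^\Th(t,\cdot)-P^{\Th'}(t,\cdot)$ vanishes at $T$, and its derivative is bounded by a constant times $|P^\Th-P^{\Th'}|+|\Th-\Th'|$. This gives the first inequality in \eqref{volterra}. The second follows from the first, because the inverse in the definition of $\Gamma$ has norm at most $1/\delta$ by Lemma \ref{regular}. By induction,
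$$
|\Gamma_\rho^j[\Th](s)-\Gamma_\rho^j[\Th'](s)|\le\frac{(2c_\rho(T-s))^j}{j!}\|\Th-\Th'\|_\infty.
$$
So some power of $\Gamma_\rho$ is a contraction of $\mathbb B_\rho$, and the remaining assertions follow.
\end{proof}

\subsection{Global solvability}

The a priori estimate shows that the truncation is inactive at the fixed point once $\rho$ is large.

\begin{theorem}\label{main}
Let {\rm(A1)--(A3)} hold, and let $c^*$ be given by \eqref{cstar}.
\begin{itemize}
\item[\rm(i)] The ERE \eqref{ERE}--\eqref{Theta} has a unique solution $P$ on $\Delta^*[0,T]$. It satisfies $|P|\le c^*$ and
$$
R(s,s)+D(s)^\top P(s,s)D(s)\ge\delta I\qquad\text{for almost every }s.
$$
If the weights are continuous, then so is $P$.
\item[\rm(ii)] Let $\rho>\delta^{-1}(\|B\|_\infty+\|C\|_\infty\|D\|_\infty)(c^*+1)$. From every $\Th_0\in\mathbb B_\rho$, the iterates $\Th_{j+1}=\Gamma_\rho[\Th_j]$ converge to the feedback \eqref{Theta} at the rate \eqref{rate}.
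\item[\rm(iii)] The feedback \eqref{Theta} is a closed-loop equilibrium strategy.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1.} We prove existence and (ii). Take $\rho$ as in (ii), let $\Th^*$ be the fixed point of $\Gamma_\rho$, and put $P=P^{\Th^*}$. Let $\tau\in[0,T]$ be the least number such that $\Th^*=\Gamma[\Th^*]$ almost everywhere on $[\tau,T]$. Proposition \ref{apriori} and Lemma \ref{picard} give
$$
|P(s,s)|\le|P(s,\tau)|+c_\rho(\tau-s)\le c^*+1,\qquad\max\{0,\tau-1/c_\rho\}\le s\le\tau.
$$
By Lemma \ref{regular}, $|\Gamma[\Th^*]|\le\rho$ almost everywhere on this interval, so $\Th^*=\Gamma[\Th^*]$ there as well. Hence $\tau=0$, and $P$ solves the ERE. The other properties of $P$ follow from Proposition \ref{apriori}, Lemma \ref{regular} and \eqref{rep}. Assertion (ii) is now \eqref{rate}.

\medskip
\textbf{Step 2.} We prove uniqueness. The feedbacks of two solutions are fixed points of $\Gamma$, and they lie in a common ball of $L^\infty$. They coincide by \eqref{volterra} and Gr\"onwall's inequality. By \eqref{rep}, the solutions coincide too.

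\medskip
\textbf{Step 3.} We prove (iii). In the notation of Definition \ref{def-eq}, let $X$ be the state under $u$ with $X(t)=\bar X(t)$, and put $v=u-\Th^*X$. On $[t,t+\e]$, the state under $u^\e$ equals $X$. Formula \eqref{ito} also holds with conditional expectations. Combining it with \eqref{identity} and Lemma \ref{regular}, we get
\begin{align*}
J(t,\bar X(t);u^\e)-J(t,\bar X(t);\Th^*\bar X)
&=\dbE_t\int_t^{t+\e}\big(2\ip{H(t,s)X}{v}+\ip{N(t,s)v}{v}\big)ds\\
&\ge-\frac1\delta\,\dbE_t\Big[\sup_{s\in[t,T]}|X(s)|^2\Big]\int_t^{t+\e}|H(t,s)|^2ds.
\end{align*}
Given $\e'>0$, the interval $[t,t+\e]$ lies in one cell of an $\e'$-partition when $\e$ is small. Since $H(s,s)=0$ almost everywhere, \eqref{close} then gives $|H(t,s)|\le c(\Th^*)\e'$ almost everywhere on it. So the last integral is $o(\e)$, which proves (iii).
\end{proof}

By Remark \ref{rem-ass} and \eqref{rep}, the theorem contains \cite[Proposition 5.1]{MW} with the monotonicity hypothesis deleted.

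\begin{corollary}
Let $A,B,C,D$ be bounded and measurable, and let $Q,R,G$ be continuous and satisfy \eqref{positive}. Then the ERE has a unique solution $P\in C(\Delta^*[0,T];\dbS^n_+)$, and the feedback \eqref{Theta} is a bounded closed-loop equilibrium strategy.
\end{corollary}

\begin{remark}
When \eqref{positive}--\eqref{monotone} hold, the bound of \cite{MW} is much smaller than $c^*$ and does not involve $n$ or $L$. We have not tried to optimize the constants. Some dependence on the oscillation of the weights is unavoidable, as we show next.
\end{remark}

\section{Sharpness of the assumptions}\label{sec-sharp}

Assumption (A2) allows jumps of any size in $t$. Without it, a single point of discontinuity can destroy solvability.

\begin{proposition}\label{counter}
Let $n=m=T=1$, $A=C=D=Q=0$, $B=1$, and
$$
G(t)=3-2t,\qquad R(t,s)=9-\frac{8t}s\quad(s>0),\qquad R(0,0)=1.
$$
Then {\rm(A1)} and \eqref{positive} hold, and the weights are smooth on $\Delta^*[0,1]\setminus\{(0,0)\}$. However, the ERE has no solution on $\Delta^*[0,1]$.
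\end{proposition}

\begin{proof}
We have $1\le R\le9$ and $1\le G\le3$. For $s>0$, put $P(t,s)=3/s-2t/s^2$. Then $P(t,1)=G(t)$, $P(s,s)=1/s$ and $R(s,s)=1$, so \eqref{Theta} gives $\Th(s)=-1/s$. Moreover,
$$
\partial_sP+2\Th P+R\Th^2=\Big(-\frac3{s^2}+\frac{4t}{s^3}\Big)+\Big(-\frac6{s^2}+\frac{4t}{s^3}\Big)+\Big(\frac9{s^2}-\frac{8t}{s^3}\Big)=0.
$$
By Theorem \ref{main}, this is the only solution on $\Delta^*[\tau,1]$, for each $\tau\in(0,1)$. A solution on $\Delta^*[0,1]$ would therefore have the unbounded feedback $-1/s$.
\end{proof}

The restrictions of this example to $\Delta^*[\tau,1]$ have smooth weights bounded by $9$, with $\delta=1$, and yet $P(\tau,\tau)=1/\tau$. Thus no a priori estimate can depend only on $\delta$, the dimensions, and upper bounds for the horizon and the data.

We turn to (A3). We do not claim that it is necessary for an individual time-inconsistent problem. It is, however, the weakest condition that can be imposed on each preference separately, in the following sense. Call a solution \emph{strongly regular} if $R(s,s)+D(s)^\top P(s,s)D(s)$ is uniformly positive definite.

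\begin{corollary}
Let $A,B,C,D$ be bounded and measurable. Let $\mathscr W$ be a subset of $C([0,T];\dbS^n)\times C([0,T];\dbS^m)\times\dbS^n$, with the supremum norm. The following are equivalent.
\begin{itemize}
\item[\rm(i)] For every continuous path $t\mapsto(Q(t,\cdot),R(t,\cdot),G(t))$ from $[0,T]$ to $\mathscr W$, the ERE has a strongly regular solution.
\item[\rm(ii)] Every triple in $\mathscr W$ satisfies condition {\rm(i)} of Lemma \ref{SLY} with $a=0$.
\end{itemize}
\end{corollary}

\begin{proof}
For a constant path, the ERE is the classical Riccati equation. So (i) implies (ii) by Lemma \ref{SLY}. Conversely, by \eqref{c0}, the number $\inf\{\widehat J(0,0;u):\dbE\int_0^T|u|^2ds=1\}$ is a Lipschitz function of the triple. Under (ii), it has a positive minimum along any continuous path in $\mathscr W$. Extending controls by zero to $[0,t)$ gives (A3). Since (A1) and (A2) also hold, Theorem \ref{main} applies.
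\end{proof}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent\emph{\textbf{Proof of Lemma \ref{sparse}.}}
We use induction on $d$. For $d=0$, take the empty family. Let $d\ge1$ and $s_0=b$. Given $s_k>a$, consider
$$
g_k(s)=\min\{\nu_s(\xi):\nu_{s_k}(\xi)=1\},\qquad s\in[a,s_k].
$$
This function is continuous and nonincreasing, and $g_k(s_k)=1$. If $g_k(a)\le2$, put $s_{k+1}=a$ and stop. Otherwise choose $s_{k+1}\in(a,s_k)$ with $g_k(s_{k+1})=2$. In the second case $\nu_{s_{k+1}}\ge2\nu_{s_k}$, so the construction stops after finitely many steps. Put $S_k=[s_{k+1},s_k]$.

In both cases there is $\xi_k$ with $\nu_{s_k}(\xi_k)=1$ and $\nu_{s_{k+1}}(\xi_k)\le2$. In particular, $\nu_S(\xi_k)\le1$ for all $S\subset S_k$. By the Hahn--Banach theorem, there is a linear functional $\lambda_k$ with $\lambda_k(\xi_k)=1$ and $|\lambda_k|\le\nu_{s_k}$. Apply the induction hypothesis to the space $\ker\lambda_k$ and the interval $S_k$, and call the resulting family $\sS_k$. Let $\sS$ consist of all $S_k$ and all members of the families $\sS_k$. Then $\sum_{S\in\sS}\chi_S\le d$ almost everywhere.

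Fix $s\in S_k$ and $\xi$, and let $M$ be the maximum in \eqref{sparse-eq}. We claim that $\nu_{s_k}(\xi)\le2M$. This is clear for $k=0$. For $k\ge1$,
$$
\nu_{s_k}=\nu_{s_{k-1}}+\nu_{S_{k-1}}\le\tfrac12\nu_{s_k}+\nu_{S_{k-1}},
$$
and the claim follows because $S_{k-1}\subset[s,b]$.

Write $\xi=\lambda_k(\xi)\xi_k+\xi'$. Then $\xi'\in\ker\lambda_k$ and $|\lambda_k(\xi)|\le2M$. Hence $\nu_{s_k}(\xi')\le4M$, and $\nu_S(\xi')\le3M$ for every $S\in\sS_k$ contained in $[s,s_k]$. The induction hypothesis gives $\nu_s(\xi')\le4\cdot8^{d-1}M$. Therefore
$$
\nu_s(\xi)\le2|\lambda_k(\xi)|+\nu_s(\xi')\le(4+4\cdot8^{d-1})M\le8^dM.\eqno\square
$$

\medskip
\noindent\emph{\textbf{Proof of Lemma \ref{hardy}.}}
We use the geometric mean of $V$ and $Y$ in the sense of Pusz and Woronowicz \cite{PW},
$$
Z_0=V^{1/2}\big(V^{-1/2}YV^{-1/2}\big)^{1/2}V^{1/2}.
$$
It is Lipschitz, and $0<Z_0\le\sigma V$. The matrix $K=V^{-1}Z_0$ is similar to $(V^{-1/2}YV^{-1/2})^{1/2}$, so its eigenvalues lie in $(0,\sigma]$. Moreover,
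\begin{equation}\label{mean}
Z_0=VK=K^\top V,\qquad Y=Z_0K=K^\top Z_0=K^\top VK.
\end{equation}
Put $\Xi=-\cL Z_0$ and $\Upsilon=K\cC-\cC K$. We claim that
\begin{equation}\label{mean-id}
\Xi K+K^\top\Xi=-\cL Y-K^\top(\cL V)K+\Upsilon^\top V\Upsilon.
\end{equation}
Indeed, expand $\cL Y-(\cL Z_0)K-K^\top\cL Z_0+K^\top(\cL V)K$. The time derivatives cancel, because $Y=Z_0V^{-1}Z_0$ gives $\dot Y=\dot Z_0K+K^\top\dot Z_0-K^\top\dot VK$. The terms containing $\cA$ cancel by \eqref{mean}. What remains is
$$
\cC^\top Y\cC-\cC^\top Z_0\cC K-K^\top\cC^\top Z_0\cC+K^\top\cC^\top V\cC K=\Upsilon^\top V\Upsilon,
$$
which proves \eqref{mean-id}.

Next, \eqref{mean} gives $\La[Z_0]=\La[V]K+\cD^\top V\Upsilon$. The hypothesis $\cG[V](Kx,v)\le|v|^2$ and Young's inequality give
\begin{align*}
2\ip{\La[V]Kx}{v}&\le|v|^2-\ip{(\cL V)Kx}{Kx}-\ip{V\cD v}{\cD v},\\
2\ip{V\Upsilon x}{\cD v}&\le\ip{V\Upsilon x}{\Upsilon x}+\ip{V\cD v}{\cD v}.
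\end{align*}
Add these and take $v=\La[Z_0]x$. We find $\La[Z_0]^\top\La[Z_0]\le-K^\top(\cL V)K+\Upsilon^\top V\Upsilon$. By \eqref{mean-id},
\begin{equation}\label{Sigma}
\Sigma:=\Xi K+K^\top\Xi\ge h^\top h+\La[Z_0]^\top\La[Z_0]\ge0.
\end{equation}

We now show that $\Sigma\le2n\sigma\,\Xi$. For $\e>0$, put $\Xi_\e=\Xi+\e V$. Then
$$
\Sigma_\e:=\Xi_\e K+K^\top\Xi_\e=\Sigma+2\e Z_0>0.
$$
Since $K$ has positive spectrum, $\Xi_\e=\int_0^\infty e^{-rK^\top}\Sigma_\e e^{-rK}dr>0$. The positive definite matrix $\Xi_\e^{-1/2}\Sigma_\e\Xi_\e^{-1/2}$ has trace $2\tr K\le2n\sigma$. Hence $\Sigma_\e\le2n\sigma\,\Xi_\e$, and we let $\e\to0$.

Finally, take $Z=2n\sigma Z_0$, so that $0\le Z\le2n\sigma^2V$. The hypothesis on $V$ with $x=0$ gives $\cD^\top V\cD\le I$, and thus $\cD^\top Z\cD\le2n\sigma^2I$. Since $\cL Z\le-\Sigma$, \eqref{Sigma} yields
$$
\cG[Z](x,v)+|hx|^2\le-|\La[Z_0]x|^2+4n\sigma\ip{\La[Z_0]x}{v}+2n\sigma^2|v|^2\le(4n^2+2n)\sigma^2|v|^2.
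$$
As $4n^2+2n\le6n^2$, the lemma follows.\hfill$\square$

\end{document}
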